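# Universality of Synchronized Dynamical Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronized optimal transport couples a flow on a primary space to its image on a secondary space under a Markov kernel, and it has been proposed to learn this kernel from data. We determine all the distances that such kernels can approximate. A length metric on densities is a limit of unbalanced synchronized distances if and only if its square is jointly convex and it obeys a cone scaling law. For bounded length metrics in the balanced model, joint convexity is the only condition. In both models, general limits are exactly the restrictions of such length metrics from larger convex sets. Smooth positive kernels suffice, and the secondary space can be an interval in the unbalanced model and a three-dimensional cube in the balanced one. We also prove convergence of optimal trajectories, in the balanced case with all weights held fixed.

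## 1. Introduction

Dynamical optimal transport (OT) interpolates between two distributions by minimizing a kinetic energy [3]. Other energies give other geometries, among them the Wasserstein-Fisher-Rao (WFR) distance [9, 14, 17], distances with nonlinear mobility [10], and nonlocal transport distances [11]. In applications this choice decides which trajectories are inferred between snapshots.

Synchronized OT derives the geometry from a second observation of the same system. Cang and Zhao [8] introduced it, and Cang, Wang, Wei and Zhao [7] extended it to varying mass under the name UnSyncOT. It has since been applied to multi-omics data [18]. When the two spaces are linked by an embedding, synchronization just changes the ground metric. When they are linked by a Markov kernel, the result is a nonlocal dissipation distance. The authors of [7] bound this distance above and below and propose learning the kernel. This raises a basic question about the model: which geometries can a kernel produce?

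The closest earlier results give particular limits or concern other objects. Li and Zhao [16] obtain a discrete transport metric as a limit of the Wasserstein metric on Gaussian mixtures. Braides, Buttazzo and Fragalà [5] approximate Finsler ground metrics by Riemannian ones. Camar-Eddine and Seppecher [6] find the closure of the three-dimensional diffusion energies, which do not depend on an evolving density. Andoni, Naor and Neiman [2] embed snowflakes of finite metric spaces in Wasserstein space over $\mathbb R^3$, without preserving mixtures.

In this work we determine the closure of the synchronized distances. Each of them is a length metric with jointly convex square, and in the unbalanced case it obeys the scaling law (3.1). We show that there is no other obstruction.

- Every distance with these properties, and every restriction of one, is a limit of synchronized distances, and nothing else is (Theorem 6.1). With mass variation, one interval suffices as the secondary space.
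- The kernels can be chosen so that optimal UnSyncOT trajectories converge to the geodesics of the target (Theorem 6.4).
- In the balanced model with fixed weights, a kernel can reproduce a general convex secondary action, together with its optimal trajectories (Theorem 7.1).

The proof replaces an abstract geometry by a finite reaction network whose hidden species stand for points on its almost minimizing curves. A duality theorem shows that the network creates no shortcuts. A Markov kernel then realizes the network.

Several tools are borrowed. The scaling law and its time change are those of Laschos and Mielke [15]. The binomial paths and their weights come from Hillion and Johnson [13], who credit the underlying identity to Yu. Hamilton-Jacobi duality is known for specific distances [12, 17], and approximating networks by high-contrast media is classical [4, 6].

## 2. Notations and Background

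### 2.1. Useful Notations

Let $X=[0,1]^m$ and $Y=[0,1]^n$. We write $\mathcal M_+(X)$ and $\mathcal P(X)$ for the finite nonnegative measures and the probability measures, and $|\rho|$ for total mass. Absolutely continuous measures are identified with their densities. The set $\mathcal D_\beta\subset L^1(X)$ consists of all nonnegative densities if $\beta>0$, and of the probability densities if $\beta=0$.

For a finite set $J$, let $\Delta_J$ be the probability simplex, $\mathbf e_s$ its vertices, $H_J$ the space of vectors with zero sum, and $|z|$ the $\ell^1$ norm. For a partition of unity $\chi=(\chi_s)_{s\in J}$ on $X$, put $\chi\rho=(\int\chi_s\,d\rho)_s$. For $f$ with zero mean on $Y$,
$$
\|f\|_{-1,\xi}^2=\inf\Big\{\int_Y\frac{\|\mathbf w\|^2}{\xi}:-\nabla\cdot\mathbf w=f,\ \mathbf w\cdot\mathbf n=0\Big\}=\sup_\psi\int_Y\big(2\psi f-\|\nabla\psi\|^2\xi\big).\tag{2.1}
$$

The energy of a curve $\gamma$ on $[0,1]$ for a pseudometric $D$ is
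$$
\mathcal E_D(\gamma)=\sup_{0=t_0<\dots<t_N=1}\sum_l\frac{D^2(\gamma_{t_l},\gamma_{t_{l+1}})}{t_{l+1}-t_l}.
$$
When finite, it equals $\int_0^1|\dot\gamma|_D^2\,dt$, where $|\dot\gamma|_D$ is the metric derivative [1]. We have $\mathcal E_D(\gamma)\ge D^2(\gamma_0,\gamma_1)$, with equality exactly for constant-speed geodesics.

### 2.2. Review of Synchronized Optimal Transport

Fix $\alpha>0$, $\beta\ge0$ and weights $c_1,c_2\ge0$ with $c_1+c_2=1$. A Markov kernel $\pi$ from $X$ to $Y$ defines $\mathcal T\rho=\int\pi(\mathbf x,\cdot)\,d\rho(\mathbf x)$. The Kantorovich UnSyncOT problem [7] minimizes
$$
\int_0^1\Big[c_1\int_X(\alpha\|\mathbf u\|^2+\beta g^2)\,d\rho_t+c_2\int_Y(\alpha\|\mathbf v\|^2+\beta h^2)\,d\xi_t\Big]dt\tag{2.2}
$$
over curves of measures from $\bar\rho_0$ to $\bar\rho_1$, subject to
$$
\partial_t\rho+\alpha\nabla\cdot(\rho\mathbf u)=\beta\rho g,\quad
\partial_t\xi+\alpha\nabla\cdot(\xi\mathbf v)=\beta\xi h,\quad
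\xi=\mathcal T\rho,\quad \xi h=\mathcal T(\rho g).\tag{2.3}
$$
The equations hold weakly, with no flux through the boundary. We call the square root $\mathsf S(\bar\rho_0,\bar\rho_1)$ of the infimum a *synchronized distance*. The case $\beta=0$ is the balanced model of [8]. A kernel is *regular* if it has a smooth positive density on $X\times Y$.

## 3. Convex Transport Geometries

### 3.1. Necessary Conditions

**Definition 3.1.** Let $C$ be a convex subset of a real vector space, with a linear mass functional $|\cdot|$ that is nonnegative on $C$. If $\beta>0$, assume that $C$ is a cone containing $0$. If $\beta=0$, assume that all its elements have mass one, which can be arranged by passing to $C\times\{1\}$. A finite pseudometric $D$ makes $(C,D)$ a *$\beta$-geometry* if:

- **(G1)** $D^2$ is jointly convex.
- **(G2)** Whenever $\ell>D(a,b)$, some $\ell$-Lipschitz curve $[0,1]\to C$ joins $a$ to $b$.
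- **(G3)** If $\beta>0$, then for all $r_0,r_1\ge0$,
$$
D^2(r_0^2a,r_1^2b)=r_0r_1D^2(a,b)+\tfrac4\beta(r_0-r_1)(r_0|a|-r_1|b|).\tag{3.1}
$$

A pseudometric on $\mathcal D_\beta$ is *admissible* if it is the pullback of a $\beta$-geometry by a mass-preserving linear map. We write $C_1$ for the elements of mass one.

For $\beta>0$, the function $D^2$ is homogeneous of degree one, hence subadditive, and $D^2(0,a)=4|a|/\beta$. Therefore $D^2\le8/\beta$ on $C_1$, and $a\mapsto2\sqrt{|a|/\beta}$ is 1-Lipschitz. In particular, a curve of length at most $3/\sqrt\beta$ between points of $C_1$ has mass $R^2$ with $\frac14\le R\le\frac74$.

Leaving the common part $\rho\wedge\rho'$ of two densities fixed gives
$$
D^2(\rho,\rho')\le K\|\rho-\rho'\|_{L^1},\qquad K=\begin{cases}4/\beta,&\beta>0,\\ \frac12(\operatorname{diam}_D\mathcal D_0)^2,&\beta=0.\end{cases}\tag{3.2}
$$
The same estimate holds for measures on a finite set.

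**Lemma 3.2.** *Every synchronized distance is a pseudometric satisfying (G1)–(G3), except that it may take the value $+\infty$ when $\beta=0$.*

*Proof.* In the variables $(\rho,\rho\mathbf u,\rho g,\xi,\xi\mathbf v,\xi h)$ the constraints are linear and the action is convex. This gives (G1). Time reversal and concatenation give symmetry and the triangle inequality.

Suppose a curve has action $\int_0^1A(t)\,dt\le\ell^2$. Restriction to $[t,t']$ gives
$$
\mathsf S(\rho_t,\rho_{t'})\le\Big((t'-t)\int_t^{t'}A\Big)^{1/2}\le\frac12\int_t^{t'}(\ell+A/\ell).
$$
Reparametrizing by the last integral proves (G2).

Let $\beta>0$. The curves $t^2\rho$ show that $\mathsf S$ is finite. For $r_0,r_1>0$, put $R=(1-t)r_0+tr_1$ and $\tau=r_1t/R$, so that $\dot\tau=r_0r_1/R^2$. Replace $(\rho,\mathbf u,g)$ by
$$
\Big(R^2\rho_\tau,\ \dot\tau\,\mathbf u_\tau,\ \dot\tau g_\tau+\frac{2\dot R}{\beta R}\Big),\tag{3.3}
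$$
and do the same in $Y$. This preserves (2.3). Since $c_1+c_2=1$, the new action is $r_0r_1$ times the old one plus
$$
\frac4\beta\int_0^1\dot R\,\frac d{dt}\big(R|\rho_\tau|\big)\,dt=\frac4\beta(r_1-r_0)(r_1|\rho_1|-r_0|\rho_0|).
$$
This proves one inequality in (3.1), and the parameters $1/r_0,1/r_1$ give the other. The cases $r_0r_1=0$ follow by continuity, because $\mathsf S^2(0,\rho)\le4|\rho|/\beta$. ∎

Put $\omega(\lambda)=\lambda$ if $\beta=0$, and otherwise
$$
\omega(\lambda)=\frac4{\sqrt\beta}\sin\min\Big\{\frac{\sqrt\beta\,\lambda}4,\frac\pi2\Big\}.
$$
For $\beta>0$, polar coordinates in the plane give
$$
\omega(\lambda)^2=\inf\int_0^1\Big(R^2\dot\ell^2+\frac4\beta\dot R^2\Big)dt,\tag{3.4}
$$
where $R>0$, $R(0)=R(1)=1$, and $\ell$ is nondecreasing from $0$ to $\lambda$.

**Lemma 3.3.** *For $a,b\in C_1$ and $\varepsilon>0$, there are $\lambda>0$ and a $\lambda$-Lipschitz curve in $C_1$ from $a$ to $b$ with $\omega(\lambda)\le D(a,b)+\varepsilon$.*

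*Proof.* For $\beta=0$ this is (G2). Otherwise choose an $\ell$-Lipschitz curve from $a$ to $b$ with $\ell<\min\{D(a,b)+\varepsilon,3/\sqrt\beta\}$. Write it as $R^2\gamma$ with $\gamma\in C_1$ and $R\ge\frac14$. By (3.1), $\gamma$ is Lipschitz and $R^2|\dot\gamma|_D^2+\frac4\beta\dot R^2\le\ell^2$. Apply (3.4), take $\lambda$ slightly larger than the length of $\gamma$, and reparametrize. ∎

### 3.2. Dual Potentials

The following lemma supplies Hamilton-Jacobi subsolutions in any $\beta$-geometry. It needs no compactness or differentiable structure.

**Lemma 3.4.** *Let $a,b\in C_1$ and $\kappa=D^2(a,b)/2$. There are linear functions $\phi_t$ on $C$, $0<t<1$, such that for all $y,y'\in C$ and $t<t'$,*
$$
\phi_{t'}(y')-\phi_t(y)\le\frac{D^2(y,y')}{t'-t},\qquad
\kappa-\frac{D^2(y,b)}{1-t}\le\phi_t(y)\le-\kappa+\frac{D^2(a,y)}t.\tag{3.5}
$$

*Proof.* The last two inequalities confine each unknown $\phi_t(y)$ to a compact interval. By Tychonoff's theorem, it is enough to satisfy finitely many of the inequalities by linear functionals on a finite-dimensional space.

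Associate with the first inequality a trip from $y$ at time $t$ to $y'$ at time $t'$. The other two correspond to trips ending at $b$ at time $1$ and starting from $a$ at time $0$. If a finite system has no solution, Farkas' lemma gives trips $(y_r,t_r)\to(y_r',t_r')$ and weights $\mu_r\ge0$ with
$$
\sum_{t_r'=t}\mu_ry_r'=\sum_{t_r=t}\mu_ry_r\quad(0<t<1),\qquad
\sum_r\mu_r\frac{D^2(y_r,y_r')}{t_r'-t_r}<(M_0+M_1)\kappa.\tag{3.6}
$$
Here $M_0$ is the total weight starting at time $0$, and $M_1$ is the total weight ending at time $1$. If $\beta=0$, taking masses shows that the total weight in transit is constant. It is positive by the strict inequality, so we normalize it to one.

For $\ell_r>D(y_r,y_r')$, perform trip $r$ along a curve $\gamma_r$ of speed at most $\ell_r/(t_r'-t_r)$. Let $\gamma(t)$ be the sum of $\mu_r\gamma_r(t)$ over the trips in progress. By the balance relations in (3.6), the pieces of $\gamma$ agree at departure and arrival times, so $\gamma$ joins $M_0a$ to $M_1b$. Between consecutive such times $t<t'$, convexity (subadditivity if $\beta>0$) gives
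$$
\frac{D^2(\gamma(t),\gamma(t'))}{t'-t}\le(t'-t)\sum_{r\text{ in progress}}\frac{\mu_r\ell_r^2}{(t_r'-t_r)^2}.
$$
Sum over the intervals, use the triangle and Cauchy-Schwarz inequalities, and let $\ell_r\downarrow D(y_r,y_r')$. We obtain $D^2(M_0a,M_1b)<(M_0+M_1)\kappa$.

For $\beta=0$ this reads $2\kappa<2\kappa$. For $\beta>0$ it is also false, because $\kappa\le4/\beta$ and
$$
D^2(M_0a,M_1b)=2\kappa\sqrt{M_0M_1}+\tfrac4\beta\big(\sqrt{M_0}-\sqrt{M_1}\big)^2\ge(M_0+M_1)\kappa.\qquad∎
$$

## 4. Approximation by Reaction Networks

**Definition 4.1.** A *network* consists of a finite set $J$ of species and finitely many reactions $(\nu_e,w_e)$. Each $\nu_e$ lies in $H_J$, and each rate $w_e$ is a linear form on $\mathbb R^J$ with positive coefficients. The Onsager operator at $z\in\mathbb R_+^J$ is
$$
\mathbb K(z)=\sum_ew_e(z)\,\nu_e\nu_e^{\mathrm T}+\beta\operatorname{diag}z,
$$
and the dissipation potential is
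$$
\begin{aligned}
\Psi(z,\sigma)&=\sup_U\big(2U\cdot\sigma-U^{\mathrm T}\mathbb K(z)U\big)\\
&=\min\Big\{\sum_e\frac{F_e^2}{w_e(z)}+\beta\sum_sz_sg_s^2:\ \sigma=\sum_eF_e\nu_e+\beta(z_sg_s)_s\Big\}.
\end{aligned}\tag{4.1}
$$
We write $d^2(z,z')$ for the infimum of $\int_0^1\Psi(z,\dot z)\,dt$ over paths in $\mathbb R_+^J$ from $z$ to $z'$.

The proof of Lemma 3.2 applies to $d$. For $\beta>0$, a path $R^2\hat z$ with $\hat z\in\Delta_J$ has action
$$
\int_0^1\Big(R^2\Psi(\hat z,\dot{\hat z})+\frac4\beta\dot R^2\Big)dt.\tag{4.2}
$$
Hence, for every $\beta\ge0$, the endpoints of a path of length $\lambda$ in $\Delta_J$ are at distance at most $\omega(\lambda)$.

We will sometimes enlarge the set of species. Let $\Sigma:\mathbb R^{J'}\to\mathbb R^J$ be the pushforward by a map $J'\to J$. Let $E$ be a linear map taking $\Delta_J$ into $\Delta_{J'}$ with $\Sigma E=\mathrm{id}$. The *lifted network* has reactions $(E\nu_e,w_e\circ\Sigma)$. By (4.1) and Jensen's inequality, neither $\Sigma$ nor $E$ increases the action. Its distance $d'$ therefore satisfies
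$$
d'(z,z')\ge d(\Sigma z,\Sigma z'),\qquad d'(Ea,Eb)=d(a,b).\tag{4.3}
$$
In particular, we can add *idle* species, to which $E$ assigns no mass, without adding reactions.

We now attach networks to a $\beta$-geometry. Fix finitely many points $p_i\in C_1$, $i\in I$. Fix also finitely many $\lambda_k$-Lipschitz curves $\gamma_k$ in $C_1$, with $\lambda_k>0$, from $\sum_ia^k_ip_i$ to $\sum_ib^k_ip_i$, where $a^k,b^k\in\Delta_I$. For an integer $L\ge1$, set
$$
J=I\sqcup\{(k,l):0\le l\le L\},\qquad p_{(k,l)}=\gamma_k(l/L),\qquad pz=\sum_{s\in J}z_sp_s.
$$
The network $\mathcal N_L$ has the *line reactions*
$$
\nu=\mathbf e_{(k,l+1)}-\mathbf e_{(k,l)},\qquad
w(z)=\frac{L^2}{\lambda_k^2}\Big(\frac{L-l}Lz_{(k,l)}+\frac{l+1}Lz_{(k,l+1)}\Big)+|z|,\tag{4.4}
$$
for $0\le l<L$. It also has the *end reactions* $\mathbf e_{(k,0)}-a^k$ and $\mathbf e_{(k,L)}-b^k$, each with rate $L|z|$. End reactions do not change $pz$.

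**Lemma 4.2.** *The networks $\mathcal N_L$ have the following properties.*

*(i) The binomial path $B^k(\tau)=\sum_l\binom Ll\tau^l(1-\tau)^{L-l}\mathbf e_{(k,l)}$ has speed at most $\lambda_k$. The segments from $a^k$ to $B^k(0)$ and from $B^k(1)$ to $b^k$ have speed at most $L^{-1/2}$. Moreover, $d(\mathbf e_{(k,l)},\mathbf e_{(k,l+1)})\le3\lambda_k/L$.*

*(ii) For every $\varepsilon>0$ and all sufficiently large $L$,*
$$
d^2(z,z')\ge D^2(pz,pz')-\varepsilon\qquad\text{for all }z,z'\in\Delta_J.
$$

*Proof.* (i) Put $b_l=\binom{L-1}l\tau^l(1-\tau)^{L-1-l}$. The binomial path is driven by the fluxes $F_l=Lb_l$, and along it the bracket in (4.4) equals $b_l$. Its squared speed is therefore at most $\lambda_k^2\sum_lb_l=\lambda_k^2$. The end segments use unit flux at rate $L$. On the segment between neighboring vertices the bracket is at least $\min\{t,1-t\}$, so its length is at most $2\sqrt2\lambda_k/L$.

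(ii) Let $Z$ be the convex hull of the $p_i$ and the curves. It is bounded by (G1). Fix $0<\eta<1/8$, and take the potentials of Lemma 3.4 for $a=pz$ and $b=pz'$. They are nonincreasing in $t$, so we may convolve them in time with a smooth probability density supported in $[-\eta/2,\eta/2]$.

The resulting linear functions $\varphi_t$, $t\in[\eta,1-\eta]$, satisfy the first inequality of (3.5), together with $\varphi_t(a)\le-\kappa$ and $\varphi_t(b)\ge\kappa$. They are bounded on $Z$, as are their first two time derivatives. These bounds, and all constants below, are independent of $L,z,z'$.

Let $t\in[2\eta,1-2\eta]$ and $y,y'\in Z$ with $D(y,y')\le\delta$. Put
$$
u=\varphi_t(y),\qquad u'=\varphi_t(y'),\qquad q=-\partial_t\varphi_t(y)-\beta u^2/4.
$$
For small $h\ne0$, let $r=1+\beta uh/4$. Compare $y'$ at time $t$ with $r^2y$ at time $t+h$. By (3.5), and by (3.1) if $\beta>0$,
$$
\operatorname{sgn}(h)\big(r^2\varphi_{t+h}(y)-u'\big)\le\frac{r\delta^2}{|h|}+\frac{\beta u^2|h|}4.
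$$
Taylor expansion gives $r^2\varphi_{t+h}(y)=u+h(\beta u^2/4-q)+O(h^2)$. Using both signs of $h$, we find
$$
|u-u'|\le\frac{\delta^2}{|h|}+|h|q+O(h^2+\delta^2).
$$
The case $y'=y$, $\delta=0$ shows that $q\ge0$. For small $\delta>0$, the choice $|h|=\delta/\sqrt{q+\eta}$ then gives
$$
\frac{|u-u'|^2}{4\delta^2}\le q+\eta+O(\delta).\tag{4.5}
$$

Define $U_s(t)=\varphi_t(p_s)$. By linearity, $U$ is orthogonal to the end reactions. In the brackets of (4.4), the variable $z_{(k,l)}$ appears with weights $(L-l)/L$ and $l/L$, whose sum is one. The added terms $|z|$ contribute $O(1/L)|z|$ to $U^{\mathrm T}\mathbb KU$, since each line has $L$ increments of size $O(1/L)$. Thus (4.5) with $\delta=\lambda_k/L$, and $q\ge0$ for the species in $I$, yield
$$
\dot U\cdot\zeta+\tfrac14U^{\mathrm T}\mathbb K(\zeta)U\le\big(\eta+O(1/L)\big)|\zeta|\qquad(\zeta\in\mathbb R_+^J).
$$

Take an almost minimizing path $\zeta$ from $z$ to $z'$ and run it on $[2\eta,1-2\eta]$. Its mass is at most $4$. By (4.1),
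$$
\frac d{dt}(U\cdot\zeta)\le\Psi(\zeta,\dot\zeta)+4\eta+O(1/L).
$$
Integration gives $D^2(pz,pz')=2\kappa\le d^2(z,z')/(1-4\eta)+4\eta+O(1/L)$. Since $Z$ is bounded, the claim follows by choosing $\eta$ small and then $L$ large. ∎

## 5. Realization of Networks by Markov Kernels

We use kernels of the form $\pi(\mathbf x,\mathbf y)=\sum_{s\in J}\chi_s(\mathbf x)\pi_s(\mathbf y)$, where the $\pi_s$ are positive probability densities on $Y$. Writing $\pi_z=\sum_sz_s\pi_s$, we have $\mathcal T\rho=\pi_{\chi\rho}$. The secondary action is governed by the quadratic forms
$$
G_W(z,f)=\|\pi_f\|_{-1,\pi_z}^2\quad(f\in H_J),\qquad G_F(z,\sigma)=\int_Y\frac{\pi_\sigma^2}{\pi_z}\quad(\sigma\in\mathbb R^J).
$$
Limits and error terms in this section are uniform for $z\in\Delta_J$ and $|f|\le1$.

We construct piecewise constant positive densities. They can then be smoothed, because a uniformly elliptic Neumann problem is stable under bounded almost everywhere convergence of its coefficient and data. Densities on a cube of lower dimension extend to $Y$ as constants in the remaining variables, which changes neither form.

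### 5.1. One Secondary Dimension

**Lemma 5.1.** *Let $Q(z,f)=\sum_{e=1}^N\ell_e(f)^2/w_e(z)$, with linear forms $\ell_e$ on $\mathbb R^J$ and rates $w_e$. There is a sequence of families $(\pi_s)$ on $[0,1]$ such that $G_W\to Q$, and the inverse matrix $\mathbb K_F(z)$ of $G_F(z,\cdot)$ satisfies $\mathbb K_F(z)\succeq\operatorname{diag}z$ and $\mathbb K_F(z)\to\operatorname{diag}z$.*

*Proof.* Divide $[0,1]$ into intervals $V_0,T_1,V_1,\dots,T_N,V_N$ of equal length $\lambda$. Let $1/\varepsilon$ be a large integer. On $T_e$ put $\pi_s=\lambda\varepsilon^2w_e(\mathbf e_s)$, and let $\tau_s=O(\varepsilon^2)$ be the total mass used in this way. Give $V_r$ the mass
$$
\frac{1-\tau_s}{N+1}+\varepsilon(\ell_{r+1}-\ell_r)(\mathbf e_s),\qquad\ell_0=\ell_{N+1}=0.
$$
To distribute it, cut $V_r$ into $1/\varepsilon$ equal periods, and each period into $\#J$ equal slots labeled by $J$. Spread the fraction $1-\varepsilon$ uniformly over the slots labeled $s$, and the rest uniformly over $V_r$.

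In one dimension, $G_W=\int F^2/\pi_z$ with $F(y)=\int_0^y\pi_f$. Since $\sum_sf_s=0$, we have $F=\varepsilon\ell_e(f)+O(\varepsilon^2)$ on $T_e$. On $V_r$ we have $F=O(\varepsilon)$ and $\pi_z\ge c\varepsilon$. Hence $G_W=Q+O(\varepsilon)$.

Let $P_{s's}$ be the mass that $\pi_s$ gives to all slots labeled $s'$. Then $P$ tends to the identity. The Cauchy-Schwarz inequality gives
$$
\sum_s\frac{(P\sigma)_s^2}{(Pz)_s}\le G_F(z,\sigma)\le\sum_s\frac{\sigma_s^2}{z_s}.
$$
Therefore $\operatorname{diag}z\preceq\mathbb K_F(z)\preceq P^{-1}\operatorname{diag}(Pz)P^{-\mathrm T}$. ∎

### 5.2. Three Secondary Dimensions

**Lemma 5.2.** *Let finitely many vectors $\nu_e$ span $\mathbb R^N$, let $w_e$ be rates, and let $A:H_J\to\mathbb R^N$ be linear. There is a sequence of families $(\pi_s)$ on $[0,1]^3$ for which $G_W$ converges to*
$$
Q(z,f)=\min\Big\{\sum_e\frac{F_e^2}{w_e(z)}:\ \sum_eF_e\nu_e=Af\Big\}.
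$$

*Proof.* We first approximate $Q$ by the energy of a graph. By continuity we may take the $\nu_e$ rational and nonzero. After rescaling the vectors and rates, we may take them integral. Fix a solution $F^0(f)$ of the constraint that is linear in $f$.

Take the vertex set $\{1,\dots,M\}^N$. Whenever $v$ and $v+\nu_e$ are vertices, join them by an oriented edge of type $e$ and conductance $M^{-N}w_e(z)$. Let $b_v(f)$ be the net inflow at $v$ of the flow equal to $M^{-N}F^0_e(f)$ on each edge of type $e$.

The minimizer in $Q$ has the form $F_e=w_e(z)\,U\cdot\nu_e$. For the potential $\psi_v=U\cdot v$, both $\sum_v\psi_vb_v$ and the Dirichlet energy equal $Q+O(1/M)$.

We also need a matching flow. An integer relation $\sum_er_e\nu_e=0$ defines a closed walk in $\mathbb Z^N$. Add up the unit flows along all its translates that lie in the box. The result is bounded, has zero divergence, and equals $r_e$ on all but $O(M^{N-1})$ edges of type $e$. The vector $F-F^0$ is a bounded combination of finitely many fixed integer relations. Hence some flow with net inflow $b(f)$ has energy $Q+O(1/M)$.

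Now fix $M$. Embed the graph polygonally in the open cube and thicken it. The vertices become disjoint connected Lipschitz polyhedra $V_v$. Each edge becomes a right prism whose two bases lie on the corresponding polyhedra, and there are no other contacts. Extend $b$ linearly to $\mathbb R^J$, keeping $\sum_vb_v=0$. Define $\pi_s$ as follows.

- On a prism whose edge has conductance $c(z)$, it equals $\varepsilon^2c(\mathbf e_s)$ times the ratio of length to base area.
- Outside the prisms and polyhedra, it equals $\varepsilon^3$.
- On $V_v$ it is constant, with mass $M^{-N}(1-\tau_s)+\varepsilon b_v(\mathbf e_s)$, where $\tau_s=O(\varepsilon^2)$ is the mass used elsewhere.

Then $\pi_f=\varepsilon\sum_vb_v(f)1_{V_v}/|V_v|+O(\varepsilon^2)$.

Extend $\psi$ to a Lipschitz function that is constant on each polyhedron and affine on each prism. Testing (2.1) with $\psi/\varepsilon$ gives $G_W\ge Q-O(1/M)-O_M(\varepsilon)$.

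For the reverse bound, send $\varepsilon$ times the graph flow uniformly through the prisms. Complete it inside each $V_v$ by solving a Neumann problem, and set it to zero elsewhere. This field accounts for the leading term of $\pi_f$, at a cost $Q+O(1/M)+O_M(\varepsilon^2)$. The remainder has zero mean and squared norm $O_M(\varepsilon^4/\varepsilon^3)$ in (2.1). Let $\varepsilon\to0$ and then $M\to\infty$. ∎

### 5.3. From Networks to Synchronized Distances

The first line of (4.1) defines a distance for any continuous, positively homogeneous, positive semidefinite $\mathbb K$.

**Lemma 5.3.** *Let $\beta>0$. Suppose that such operators satisfy $\mathbb K_j(z)\succeq\beta\operatorname{diag}z$ and converge uniformly on $\Delta_J$ to the operator $\mathbb K$ of a network. Then $d_j\to d$ uniformly on $\Delta_J\times\Delta_J$.*

*Proof.* Pure growth gives $d_j^2(z,z')\le\frac4\beta|z-z'|$, so pointwise convergence is enough.

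Since $|\dot z|^2\le c|z|\Psi_j(z,\dot z)$, almost minimizing paths are bounded in $H^1$. A subsequence converges uniformly and weakly in $H^1$. For continuous $U(t)$, pass to the limit in
$$
\int\Psi_j(z,\dot z)\,dt\ge\int\big(2U\cdot\dot z-U^{\mathrm T}\mathbb K_j(z)U\big)\,dt.
$$
Taking the supremum over $U$ gives $\liminf d_j\ge d$.

Conversely, add $\delta>0$ to every coordinate of a path of finite action for $\mathbb K$. By linearity, its action does not increase, and $\mathbb K\succeq\beta\delta\,\mathrm{id}$ along the new path. Hence $\mathbb K_j^{-1}\to\mathbb K^{-1}$ uniformly there. Restoring the endpoints costs $O(\sqrt\delta)$ in distance, so $\limsup d_j\le d$. ∎

**Lemma 5.4.** *Consider a network in one of the following cases:*

- *$\beta>0$, $n\ge1$, and there are fewer reactions than species;*
- *$\beta=0$, $n\ge3$, and the reaction vectors span $H_J$.*

*Let $\chi=(\chi_s)_{s\in J}$ be a smooth partition of unity, each member of which equals one on some ball. For every $\varepsilon>0$ there are a regular kernel and a weight $c_1\in(0,1)$ such that*
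$$
|\mathsf S(\rho,\rho')-d(\chi\rho,\chi\rho')|\le\varepsilon\qquad\text{for all }\rho,\rho'\in\mathcal P(X).
$$

*Proof.* Given densities $\pi_s$, let $d_\pi$ be the distance with dissipation potential
$$
\Psi_\pi(z,\sigma)=\min_{f\in H_J}\Big(\frac1\alpha G_W(z,f)+\frac1\beta G_F(z,\sigma-f)\Big).
$$
For $\beta=0$ we require $f=\sigma$ and omit the second term.

We first make $d_\pi$ uniformly close to $d$ on $\Delta_J$. If $\beta=0$, apply Lemma 5.2 to $\alpha\Psi$, which is uniformly positive definite on $H_J$.

If $\beta>0$, there are at most $\dim H_J$ reaction vectors. An arbitrarily small perturbation makes them linearly independent. Complete them to a basis, giving the new reactions small rates. By Lemma 5.3 this changes $d$ as little as we wish. The transport cost is now $\sum_e\ell_e(f)^2/w_e(z)$, where $(\ell_e)$ is the dual basis. Apply Lemma 5.1 to $\alpha$ times this cost. The Onsager operator of $\Psi_\pi$ converges uniformly to that of the perturbed network and dominates $\beta\operatorname{diag}z$, so Lemma 5.3 applies again.

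Now fix $\pi=\sum_s\chi_s\pi_s$ and let $c_1\to0$. For any solution of (2.3), put $z=\chi\rho$ and $f=\dot z-\beta\chi(\rho g)$. Then
$$
-\alpha\nabla\cdot(\xi\mathbf v)=\pi_f,\qquad\beta\xi h=\pi_{\dot z-f}.
$$
Thus $\mathsf S(\rho,\rho')\ge\sqrt{c_2}\,d_\pi(\chi\rho,\chi\rho')$.

For the upper bound, first let $\rho,\rho'$ be densities bounded above and away from zero. Take an almost minimizing path $z$ from $\chi\rho$ to $\chi\rho'$. By convexity we may mix it slightly with the straight segment, so that all its coordinates stay positive. Let $f(t)$ be the minimizer in $\Psi_\pi(z,\dot z)$. Choose bounded probability densities $\mu_s$ supported where $\chi_s=1$. For small $\delta>0$, put
$$
\rho_t=\delta+\sum_s\Big(z_s(t)-\delta\int_X\chi_s\Big)\mu_s,\qquad
\beta\rho_tg_t=\sum_s(\dot z_s-f_s)\mu_s.
$$
Then $\chi\rho_t=z(t)$ and $\rho_t\ge\delta$. The remaining part $\sum_sf_s\mu_s$ of $\partial_t\rho$ has zero mean, so a Neumann problem gives a velocity of finite energy. The primary action is finite, and the secondary action is $\int\Psi_\pi(z,\dot z)\,dt$.

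Join the endpoints of this curve to $\rho$ and $\rho'$ by linear interpolation with $g=0$. This has finite primary cost and zero secondary cost. Hence $\mathsf S(\rho,\rho')\to d_\pi(\chi\rho,\chi\rho')$ as $c_1\to0$.

Finally, $|\frac d{dt}\chi\rho_t|\le c\,|\dot\rho_t|_{W_2}$ gives $\mathsf S\le c'W_2$, with $c'$ independent of $c_1$. The densities just considered are dense in the compact space $(\mathcal P(X),W_2)$, so the convergence is uniform. ∎

## 6. The Closure of Synchronized Optimal Transport

### 6.1. Convergence of Distances

**Theorem 6.1.** *Fix $m\ge1$, $\alpha>0$ and $\beta\ge0$. Let $n\ge1$ if $\beta>0$, and $n\ge3$ if $\beta=0$. Let $D$ be a finite pseudometric on $\mathcal D_\beta$, assumed bounded if $\beta=0$. The following are equivalent.*

*(a) $D$ is a pointwise limit of synchronized distances, with arbitrary kernels, weights and secondary dimensions.*

*(b) $D$ is admissible.*

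*(c) There are regular kernels from $X$ to $[0,1]^n$, and weights $c_{1,j}\in(0,1)$, whose synchronized distances converge to $D$ uniformly on compact subsets of $\mathcal D_\beta\times\mathcal D_\beta$.*

*In particular, if $D$ is a length pseudometric, these statements hold exactly when $D^2$ is jointly convex and, for $\beta>0$, satisfies (3.1).*

*Proof.* Clearly (c) implies (a).

Assume (a), with $\mathsf S_j\to D$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Consider sequences $(\rho_j)$ in $\mathcal M_+(X)$, or in $\mathcal P(X)$ if $\beta=0$. Let $C$ consist of those with $\lim_{\mathcal U}\mathsf S_j(\rho_j,1)<\infty$. Define mass and distance on $C$ as ultralimits. By Lemma 3.2, (G1) and (G3) pass to the limit, and (G2) follows by choosing Lipschitz curves term by term. The constant sequences give (b).

Assume (b), and identify densities with their images in $C$. At stage $j$, partition $X$ into dyadic cubes $Q_i$, $i\in I$, of side $2^{-j}$. Let $p_i$ be the uniform probability density on $Q_i$, and let $\Pi_j\rho$ be the cellwise average of $\rho$.

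Put $\varepsilon=1/j$ and choose a finite $\varepsilon$-net of $\Delta_I$ containing its vertices. For each pair $k=(a,b)$ in the net, Lemma 3.3 gives a curve $\gamma_k$ from $pa$ to $pb$ with $\omega(\lambda_k)\le D(pa,pb)+\varepsilon$. For large $L$, Lemma 4.2 gives
$$
D(pa,pb)-\varepsilon\le d(a,b)\le\omega(\lambda_k+2L^{-1/2})\le D(pa,pb)+2\varepsilon.\tag{6.1}
$$

If $\beta=0$, the reaction vectors span $H_J$. Lemma 4.2(i) bounds the distances between vertices of $\Delta_J$ independently of $j$, and convexity then bounds the diameter. So for every $\beta$, the distance $d$ satisfies (3.2) with a constant independent of $j$. It follows that
$$
|d(a,b)-D(pa,pb)|=O(\sqrt\varepsilon)\qquad\text{for all }a,b\in\Delta_I.\tag{6.2}
$$
If $\beta>0$, add idle species until they outnumber the reactions. By (4.3), this preserves (6.2).

Let $\chi^0_i=1_{Q_i}$ for $i\in I$, and $\chi^0_s=0$ for all other species. Choose $\chi$ as in Lemma 5.4 with $\sum_s\|\chi_s-\chi^0_s\|_{L^1}\le1/j$, by giving the other species very small balls. Let $\mathsf S_j$ be the synchronized distance from that lemma, with error $1/j$.

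For a bounded probability density $\rho$, we have $|\chi\rho-\chi^0\rho|\le\|\rho\|_\infty/j$ and $p\chi^0\rho=\Pi_j\rho\to\rho$ in $L^1$. By (6.2) and (3.2), $\mathsf S_j\to D$ on pairs of such densities. For $\beta>0$, (3.1) extends this to arbitrary masses. The $\mathsf S_j$ satisfy (3.2) with a common constant, since their diameters are bounded when $\beta=0$. Equicontinuity now gives (c). ∎

**Corollary 6.2.** *For $\beta>0$, every UnSyncOT distance on $\mathcal D_\beta$, with any finite number of secondary spaces of any dimensions, is a limit of UnSyncOT distances whose only secondary space is $[0,1]$.*

*Proof.* The proof of Lemma 3.2 is unchanged when there are several secondary actions with total weight one, counting the primary weight. ∎

**Example 6.3.** Let $\beta=0$. For $1\le p<\infty$, the distance $W_p$ is a limit of synchronized distances if and only if $p\le2$. For $p\le2$ it is geodesic and $W_p^2=(W_p^p)^{2/p}$ is convex. For $p>2$ and densities with separated supports, $W_p^2(\rho,(1-t)\rho+t\rho')\ge ct^{2/p}$, which contradicts convexity.

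Every bounded distance induced by a seminorm is a limit, including total variation and maximum mean discrepancies with bounded kernel. So are the Hellinger and WFR distances between probability densities, by restriction from $\mathcal M_+(X)$. The convex dynamical distances of [10, 11] are limits whenever they are bounded on $\mathcal P(X)$. Thus limits need not be Riemannian, although every synchronized action is quadratic in $\partial_t\rho$.

### 6.2. Convergence of Trajectories

In the preceding construction, an optimal curve may store mass in the small balls assigned to hidden species. We now force it to follow the target geodesic in $X$ itself.

**Theorem 6.4.** *Let $\beta>0$ and $n\ge1$, and let $(\mathcal M_+(X),D)$ be a $\beta$-geometry with $D$ weakly lower semicontinuous. The sequence in Theorem 6.1(c) can be chosen, together with numbers $\delta_j>0$, to have the following property.*

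*Let $\rho^j$ join two fixed nonzero bounded densities $\bar\rho_0,\bar\rho_1$ with action at most $\mathsf S_j^2(\bar\rho_0,\bar\rho_1)+\delta_j$. Then every cluster point of $(\rho^j)$, for weak convergence at each time, is a constant-speed $D$-geodesic. If this geodesic is unique, then $\rho^j_t$ converges weakly to it for every $t$.*

*Proof.* The transformation (3.3) multiplies the excess action by a constant and preserves constant-speed geodesics [15, Proposition 2.8]. After dividing $\delta_j$ by $j$, we may therefore assume unit masses.

Fix $j\ge2$ and put $\theta=1-1/j$. Build the network $\mathcal N_L$ of the previous proof with a smaller $\varepsilon$, taking $L\ge1/\varepsilon$ large enough for Lemma 4.2(ii). Below, $o(1)$ refers to $\varepsilon\to0$ with $j$ fixed and is uniform over $a,b\in\Delta_I$.

Lift the network to $J\times I$, with enough idle species for Lemma 5.4, using
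$$
\Sigma\mathbf e_{(s,i)}=\mathbf e_s,\qquad E\mathbf e_s=\sum_ip_s(Q_i)\,\mathbf e_{(s,i)}.
$$
Divide all rates by $\theta$ and call the resulting distance $d'$. With $\lambda=\omega^{-1}(D(pa,pb))$, (4.3) and the binomial paths give
$$
d'(z,z')\ge\sqrt\theta\,d(\Sigma z,\Sigma z'),\qquad d'(Ea,Eb)\le\omega(\sqrt\theta\lambda)+o(1).\tag{6.3}
$$

Consider a path $R^2\hat z$ from $Ea$ to $Eb$ with action at most $(d'(Ea,Eb)+\varepsilon)^2$. In (4.1) for $\hat z$, write the reaction cost as $\theta T^2$ and the growth cost as $V^2$, with $T,V\ge0$. By (4.2), (3.4) and (6.3),
$$
\int_0^1\sqrt{\theta T^2+V^2}\,dt\le\sqrt\theta\lambda+o(1).
$$
Here we use that $\omega^{-1}$ is Lipschitz on $[0,3/\sqrt\beta]$. The path $\Sigma\hat z$ has speed at most $\sqrt{T^2+V^2}$ in $\mathcal N_L$, so (6.2) gives $\int\sqrt{T^2+V^2}\ge\lambda-o(1)$. Minkowski's inequality states that
$$
\Big(\int\sqrt{\theta T^2+V^2}\Big)^2\ge\theta\Big(\int\sqrt{T^2+V^2}\Big)^2+(1-\theta)\Big(\int V\Big)^2.
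$$
Hence $\int V=o(1)$. The vector $\hat z-E\Sigma\hat z$ starts at zero and is changed only by growth. Its norm is therefore at most $2\sqrt\beta\int V$. Fix $\varepsilon\le1/j$ so that this bound is at most $1/j$. By concatenating paths, we conclude that
$$
d'(Ea,z)+d'(z,Eb)<d'(Ea,Eb)+\varepsilon\quad\Longrightarrow\quad|z-E\Sigma z|\le|z|/j.\tag{6.4}
$$

Choose $\chi$ with $\chi_{(s,i)}$ supported within $2^{-j}$ of $Q_i$. Take $\chi_{(i,i)}$ so close to $1_{Q_i}$ in $L^1$ that $d'(\chi\rho,E\chi^0\rho)\le\varepsilon/10$ for probability densities bounded by $j$. By Lemma 5.4 and (3.1), we can arrange
$$
|\mathsf S_j(\rho,\rho')-d'(\chi\rho,\chi\rho')|\le\varepsilon/10\qquad\text{whenever }|\rho|,|\rho'|\le4.
$$
Since $\sqrt\theta\,d(a,b)\le d'(Ea,Eb)\le d(a,b)$, we have $\mathsf S_j\to D$ as before. Put $\delta_j=(\varepsilon/10)^2$.

For large $j$, the curves in the statement have mass at most $4$ and length at most $\mathsf S_j(\bar\rho_0,\bar\rho_1)+\varepsilon/10$. The errors add up to at most $8\varepsilon/10$, so (6.4) applies to $z=\chi\rho^j_t$ for every $t$. The measure $\tilde\rho^j_t=p\Sigma z$ gives $Q_i$ the mass $\sum_s(E\Sigma z)_{(s,i)}$. By (6.4) and the support condition on $\chi$, the difference $\rho^j_t-\tilde\rho^j_t$ tends weakly to zero.

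Lemma 4.2(ii), (3.1) and (6.3) bound $D(\tilde\rho^j_t,\tilde\rho^j_{t'})$ by $\mathsf S_j(\rho^j_t,\rho^j_{t'})$ plus an error that vanishes as $j\to\infty$. Apply this on any fixed partition of $[0,1]$ and use lower semicontinuity. Every cluster point $\rho$ then satisfies $\mathcal E_D(\rho)\le D^2(\bar\rho_0,\bar\rho_1)$, so it is a constant-speed geodesic. The last assertion follows from Tychonoff's theorem. ∎

## 7. Pure Transport Case ($\beta=0$): Universality with Fixed Weights

Theorem 6.1 must allow $c_1\to0$, because $\mathsf S$ dominates $\sqrt{c_1}$ times the primary distance. We now fix the weights and vary only the kernel.

**Theorem 7.1.** *Let $\beta=0$, $\alpha=1$, $m\ge2$, $n\ge3$ and $c_1,c_2>0$. Let $D$ be a weakly lower semicontinuous pseudometric on $\mathcal P(X)$ with jointly convex square. Put*
$$
\mathcal A(\rho)=c_1\mathcal E_{W_2}(\rho)+c_2\mathcal E_D(\rho),\qquad
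D_*^2(\bar\rho_0,\bar\rho_1)=\inf\{\mathcal A(\rho):\rho_0=\bar\rho_0,\ \rho_1=\bar\rho_1\}.
$$
*Assume that $D_*$ is bounded, as happens when $D\le cW_2$. There is one sequence of regular kernels such that, for all probability densities $\bar\rho_0,\bar\rho_1$ bounded above and away from zero:*

*(i) $\mathsf S_j(\bar\rho_0,\bar\rho_1)\to D_*(\bar\rho_0,\bar\rho_1)$.*

*(ii) Any curves joining them with synchronized action $\mathsf S_j^2(\bar\rho_0,\bar\rho_1)+o(1)$ have a subsequence converging uniformly in $W_2$ to a minimizer of $\mathcal A$.*

*Proof.* The induced length pseudometric $\bar D=(\inf\mathcal E_D)^{1/2}$ is bounded and has convex square. It dominates $D$ and has the same Lipschitz curves. We apply Lemma 4.2 in the $0$-geometry $(\mathcal P(X),\bar D)$.

*Step 1: an auxiliary action.* At stage $j$, take the cubes $Q_i$, the densities $p_i$ and the $1/j$-net from the proof of Theorem 6.1. For each pair $k=(a,b)$ in the net, choose an almost minimizing curve $\rho^k$ from $pa$ to $pb$.

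Reparametrize it by the integral of $|\dot\rho^k|_D$ plus a small positive constant. This gives $\rho^k=\gamma_k\circ\tau_k$, with $\gamma_k$ weakly continuous and $\lambda_k$-Lipschitz for $D$. After compressing time slightly, we may assume that $\tau_k$ is constant on $[0,4\eta]$ and on $[1-4\eta,1]$ for some $\eta>0$, and that
$$
c_1\mathcal E_{W_2}(\rho^k)+c_2\int_0^1\lambda_k^2\dot\tau_k^2\,dt\le D_*^2(pa,pb)+1/j.\tag{7.1}
$$

Put $\Lambda=j^2\,\#I$. Choose a smooth partition of unity $\zeta=(\zeta_i)$, with $\zeta_i$ supported within $2^{-j}$ of $Q_i$, such that $\Lambda(\sum_i\|\zeta_i-1_{Q_i}\|_{L^1})^2\le1/j$. For the network $\mathcal N_L$ and a smooth partition of unity $\chi$ indexed by $J$, define the linear *mismatch* map $M\rho=\zeta\rho-\zeta(p\chi\rho)$ and the action
$$
\mathcal B_j(\rho)=c_1\mathcal E_{W_2}(\rho)+c_2\int_0^1\Big(\Psi(\chi\rho,\chi\dot\rho)+\Lambda\|M\dot\rho\|_{\ell^2}^2\Big)dt.\tag{7.2}
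$$
Here $\Psi$ is continuous on $\Delta_J\times H_J$, since the rates are positive and the reaction vectors span $H_J$.

*Step 2: choice of $L$ and $\chi$.* We claim that for large $L$ there is $\chi$, arbitrarily close to $\chi^0$ in $L^1$, such that every pair in the net is joined by a curve with
$$
\mathcal B_j\le D_*^2(pa,pb)+4/j.\tag{7.3}
$$

Let $z^k$ equal $a$ on $[0,2\eta]$, equal $B^k(\tau_k(t))$ on $[4\eta,1-4\eta]$, and equal $b$ on $[1-2\eta,1]$. Interpolate linearly on the two remaining intervals. By Lemma 4.2(i), its network action is at most $\int\lambda_k^2\dot\tau_k^2+1/(\eta L)$. By Bernstein's approximation theorem, $\zeta(pz^k)\to\zeta\rho^k$ uniformly as $L\to\infty$.

Extend all curves as constants outside $[0,1]$, and fix a mollifier $\vartheta$ supported in $[-\eta,\eta]$. Choose $L$ so that Lemma 4.2(ii) holds with error $1/j$, and so that
$$
\frac1{\eta L}\le\frac1j,\qquad
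\Lambda\int\big\|\vartheta'*\big(\zeta\rho^k-\zeta(pz^k)\big)\big\|_{\ell^2}^2\,dt\le\frac1j\quad\text{for all }k.\tag{7.4}
$$

Divide $[\eta,1-\eta]$ into $N$ equal steps. At each interior node, replace $\rho^k$ by a finitely supported measure within $N^{-2}$ in $W_2$. Since $m\ge2$, we can choose all support points, over all curves and nodes, distinct and with no three collinear. Join consecutive measures by $W_2$-geodesics. The resulting curves $\rho^{k,N}$ converge uniformly to $\rho^k$ and satisfy
$$
\mathcal E_{W_2}(\rho^{k,N})^{1/2}\le\mathcal E_{W_2}(\rho^k)^{1/2}+O(1/N).
$$

On all steps except the first and last, mass moves along finitely many segments, any two of which share at most one point. With finitely many exceptions, a point on these segments therefore determines the curve $k$ and the time $t$ of its visit. Choose step functions $s^k(t)\in J$ such that $\mathbf e_{s^k(t)}$ and $z^k(t)$ have the same average on every step. Label each visited point by $s^k(t)$, and every other point by the index of its cube.

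This labeling is a Borel partition that equals $\chi^0$ Lebesgue almost everywhere. Approximate it within $1/N$ by a smooth partition of unity $\chi^N$, in $L^1$ of the finite measure $d\mathbf x+\sum_k\int_0^1\rho^{k,N}_t\,dt$. Then $\chi^N\to\chi^0$ in $L^1(X)$, and $\chi^N\rho^{k,N}\to z^k$ weakly-$*$ as bounded functions of time.

The curve $\vartheta*\rho^{k,N}$ has endpoints $pa$ and $pb$. Its image under $\chi^N$ converges to $\vartheta*z^k$ in $C^1$, and its mismatch converges to $\vartheta*(\zeta\rho^k-\zeta(pz^k))$ in $C^1$. By convexity, convolution increases neither the Wasserstein energy nor the network action. Thus (7.1) and (7.4) give (7.3) for large $N$.

Take $\chi=\chi^N$ with $N$ so large that also $\sum_s\|\chi_s-\chi_s^0\|_{L^1}\le1/j$ and
$$
\Psi(z,\chi\sigma)+\Lambda\|M\sigma\|_{\ell^2}^2\le3\|\sigma\|_\infty^2/j\qquad\text{whenever }z\in\Delta_J,\ \chi^0\sigma=0.\tag{7.5}
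$$
The last requirement can be met because of the choice of $\zeta$.

*Step 3: the kernel.* Use the partition of unity $(\chi_s\zeta_i)$, indexed by $J\times I$. In its coordinates, the integrand in (7.2) has the form required by Lemma 5.2. The target space is $H_J\times\mathbb R^I$, and the vectors are the network reactions together with the standard basis of $\mathbb R^I$ at rate $|z|/\Lambda$.

The speed of these coordinates is at most a fixed multiple of $|\dot\rho|_{W_2}$, and $c_1>0$. Lemma 5.2 therefore gives a regular kernel whose synchronized action on every curve, minimized over the velocities, lies between $(1-1/j)\mathcal B_j$ and $(1+1/j)\mathcal B_j$. It remains to prove the theorem for $\mathcal B_j$ and its distance $B_j$.

*Step 4: the upper bound.* Let $\bar\rho$ be bounded above and away from zero. The linear interpolation from $\bar\rho$ to $\Pi_j\bar\rho$ has Wasserstein energy $O(\|\bar\rho-\Pi_j\bar\rho\|_{L^2}^2)$. Together with (7.5), this gives $B_j(\bar\rho,\Pi_j\bar\rho)\to0$.

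The net contains the vertices, so (7.3) and convexity give $B_j^2(pa,pa')\le c|a-a'|$ on $\Delta_I$, with $c$ independent of $j$. Pass to nearest net points, and use (7.3) and the estimate (3.2) for $D_*$. This gives $\limsup B_j(\bar\rho_0,\bar\rho_1)\le D_*(\bar\rho_0,\bar\rho_1)$.

*Step 5: the lower bound.* Let $\rho^j$ join $\bar\rho_0$ to $\bar\rho_1$ with $\mathcal B_j(\rho^j)$ bounded. Since $c_1>0$, a subsequence converges uniformly in $W_2$ to a curve $\rho$. The initial mismatch satisfies
$$
|M\bar\rho_0|\le\|\bar\rho_0-\Pi_j\bar\rho_0\|_{L^1}+\|\bar\rho_0\|_\infty/j\to0.
$$
By the choice of $\Lambda$, the mismatch changes by $O(1/j)$ along the curve. The supports of the $\zeta_i$ shrink, so $p\chi\rho^j_t$ also converges weakly to $\rho_t$.

For a fixed partition $(t_l)$, Lemma 4.2(ii) gives
$$
\int_0^1\Psi(\chi\rho^j,\chi\dot\rho^j)\,dt\ge\sum_l\frac{D^2(p\chi\rho^j_{t_l},p\chi\rho^j_{t_{l+1}})-1/j}{t_{l+1}-t_l}.
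$$
Use the lower semicontinuity of $D$ and $\mathcal E_{W_2}$, and then take the supremum over partitions. We obtain $\liminf\mathcal B_j(\rho^j)\ge\mathcal A(\rho)$. With Step 4, this proves (i) and (ii). ∎

## 8. Conclusion and Discussion

The closure of the synchronized distances consists exactly of the restrictions of convex length geometries, subject to the cone scaling law when mass varies. In the unbalanced model it does not depend on the number or the dimensions of the secondary spaces. A learned kernel can therefore express any such geometry. For the same reason, synchronization alone imposes no structure beyond these axioms, and further modeling assumptions must enter through restrictions on the kernel.

Three questions remain open here. First, our kernels have very fine features, and we give no bound on their complexity in terms of the error. Second, the one-dimensional construction uses growth and the constraint $\xi h=\mathcal T(\rho g)$, so it does not decide whether one or two secondary dimensions suffice when $\beta=0$. Third, we have not treated fixed weights for $\beta>0$, where growth can change the mismatch used in Section 7.
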